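# Consistency of imputation by data depth beyond one column

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation by data depth repeatedly moves each incomplete observation to the deepest position compatible with its observed entries. Its consistency has been stated only for elliptical data with a single incomplete row or column. We prove that imputation by zonoid depth is consistent, at a polynomial rate, for every monotone missing-at-random mechanism under which complete rows have probability bounded away from zero. The result covers elliptical laws with enough moments and a class of skewed log-concave laws, and it applies to the iterates of the algorithm. Monotonicity is necessary for the Mahalanobis, zonoid and Tukey depths alike. A change in the choice of reference rows restores the consistency of zonoid imputation for arbitrary patterns missing completely at random. For one incomplete column we find the exact exponent of the error. It becomes negative for heavy tails above an explicit proportion of missing values, so the existing one-column theorem does not hold in its stated generality.

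## 1 Introduction

Incomplete data tables are often filled in by iteration: a rule is fitted to the current completion and then used to revise it. Such methods are easy to run but hard to analyze, because the errors of one sweep become the data of the next.

Much of the available theory concerns stochastic schemes. For chained equations with parametric models, see Liu et al. (2014) and Zhu and Raghunathan (2015). In the nonparametric case, Näf et al. (2024) show that the true law is a fixed point, and Zou and Näf (2026) prove convergence at the population level. For deterministic schemes, successive linear regressions are consistent under monotone patterns (Anderson, 1957), while optimizing a likelihood over the missing values can be inconsistent (Little and Rubin, 1983).

Mozharovskyi, Josse and Husson (2020), hereafter MJH, introduced a deterministic nonparametric scheme that maximizes a statistical depth. Their Theorem 2 concerns an elliptical sample with one column missing completely at random (MCAR). It states that, if the sample has a fixed point, the imputed values converge to the centers of the conditional distributions. Their Corollary 1 asserts this for the zonoid depth whenever the first moment is finite. The proof verifies, by a reflection, that the ideally imputed population is a fixed point. It does not show that sample fixed points approach this one. We know of no later theory for the method.

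Here we analyze the sample algorithm, concentrating on the zonoid depth, which MJH found the most reliable on real data. There are three results.

1. Consistency extends from one MCAR column to monotone patterns missing at random (MAR), with a polynomial rate, after $O(\log n)$ sweeps, and beyond ellipticity. It extends to arbitrary MCAR patterns if each row is compared only with rows that observe at least the same variables (Theorem 1).
2. Without this modification, every non-monotone MCAR mechanism defeats the algorithm on some normal law (Theorem 2).
3. For one column, and normal or power-law tails, the error is $n^{-\kappa^*+o_P(1)}$ with an explicit $\kappa^*$ (Theorem 3).

To illustrate the last point, remove 30% of one column. For normal data the exponent is $1/2$ in dimension 3, but about $1/4$ in dimension 10. For Student-$t$ data with two degrees of freedom in dimension 20, the imputed values diverge, although the assumptions of MJH are met.

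The proofs read the zonoid weights as the transitions of a Markov chain that is absorbed at complete rows. This device is familiar from label propagation (Zhu et al., 2003), and we control the chain with drift functions (Meyn and Tweedie, 2009). The main task is to quantify how fast the chain moves towards the fringe of the data.

Section 2 defines the algorithm and states the consistency theorem. Section 3 treats non-monotone patterns, Section 4 gives the exact rates, and Section 5 lists what remains open. All proofs are collected in the supplementary materials below.

## 2 Imputation by depth with several incomplete columns

### 2.1 Setting

Let $(X_i,O_i)$, $i=1,\dots,n$, be independent copies of $(X,O)$. The vector $X\in\mathbb R^d$, $d\ge2$, has a density, and $O\subseteq[d]=\{1,\dots,d\}$ is the nonempty set of observed coordinates. A *pattern* is a value of $O$ with positive probability. Two patterns are *nested* if one contains the other, and missingness is *monotone* if any two patterns are nested. Throughout we assume MAR with positivity:

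**(M)** $P(O=S\mid X)$ depends only on $X_S$ for every $S$, and $P(O=[d]\mid X)\ge\pi_0>0$.

We consider two classes of laws.

**(E)** $X=\mu+\Sigma^{1/2}Z$ is elliptical. That is, $Z=RU$ with $U$ uniform on the unit sphere and $R\ge0$ independent of $U$.

**(L)** $X$ has a log-concave density, and $E[X\mid X_S]$ is affine in $X_S$ for every pattern $S$.

For any patterns, class (L) contains the Dirichlet laws with parameters at least one. For the patterns $\{1,\dots,j\}$ it contains all invertible lower triangular transforms of independent log-concave variables, which may be skewed.

Let $\Pi_Sx=E[X\mid X_S=x_S]$. Under (E) this is $\mu+\Sigma_{\cdot S}\Sigma_{SS}^{-1}(x_S-\mu_S)$, and we use this formula also when no moment exists. The *ideal completion* has rows $X_i^*=\Pi_{O_i}X_i$.

A *completion* $\mathbf Y$ is any matrix whose rows $y_i$ agree with the observed entries. Its error is
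$$\mathcal E(\mathbf Y)=\Big(\frac1n\sum_i|y_i-X_i^*|^2\Big)^{1/2}.$$
It is *admissible* if no entry is larger in absolute value than all observed entries. Imputation by column means is admissible.

Let $\mathcal H_S$ consist of $\mathbb R^d$ and the closed halfspaces determined by the coordinates in $S$, and write $P(H)=P(X\in H)$. The population Tukey depth of $x_S$ is
$$A_S(x)=\inf\{P(H):x\in H\in\mathcal H_S\}.$$
We put $A=A_O(X)$ and $A_i=A_{O_i}(X_i)$.

### 2.2 Choice of donors

**Definition 1.** The *donors* of row $i$ are the rows with respect to which its depth is computed. With *all donors*, $\mathcal D_i=\{1,\dots,n\}$. With *restricted donors*, $\mathcal D_i=\{l:O_l\supseteq O_i\}$.

**Algorithm 1.** Start from a completion $\mathbf Y^0$. In sweep $t+1$, replace every incomplete row by a point
$$y_i^{t+1}\in\operatorname*{argmax}_{z:\ z_{O_i}=X_{i,O_i}}D\big(z\mid y_l^t,\ l\in\mathcal D_i\big).$$

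With all donors this is the algorithm of MJH, who break ties by averaging. The two versions coincide when only one column is incomplete. Borrowing from better observed patterns is a standard idea in pattern-mixture modeling (Molenberghs et al., 1998; Chen and Sadinle, 2019; Chen, 2022).

For the zonoid depth (Koshevoy and Mosler, 1997), the update of a row with pattern $S$ is $y_i^{t+1}=\sum_{l\in\mathcal D_i}\lambda_{il}y_l^t$. As noted by MJH, the weights solve the linear program
$$\min\gamma\quad\text{s.t.}\quad\sum_l\lambda_{il}\,y^t_{l,S}=X_{i,S},\qquad\sum_l\lambda_{il}=1,\qquad0\le\lambda_{il}\le\gamma.\tag{1}$$

### 2.3 Theoretical properties

The reflection argument of MJH extends to several columns, for any depth.

**Proposition 1 (Population fixed point).** *Assume (E) and MCAR. Let $D$ be affine invariant, with compact convex regions at positive levels. For a pattern $S$, let $Q$ be the law of $X^*$ given $O\supseteq S$; under monotone missingness, $Q$ may also be the law of $X^*$. If $D(\cdot\mid Q)$ is not identically zero on $\{z:z_S=x_S\}$, then the barycenter of its maximizers there is $\Pi_Sx$.*

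This property alone does not give consistency, even for normal data. For instance, if more than half of a column is missing, mean imputation puts most rows on a hyperplane. The projection depth vanishes off that hyperplane, so the algorithm never moves. A consistency theorem must therefore use the particular depth. Our main result does so for the zonoid depth.

**Theorem 1 (Many column consistency).** *There are $\kappa,\theta,B>0$, depending only on $d$ and $\pi_0$, with the following property. Let $X$ satisfy (L), or (E) with $E|X|^{1/\kappa}<\infty$. Run Algorithm 1 with the zonoid depth in one of two settings:*

*(a) all donors are used, and missingness is monotone;*

*(b) restricted donors are used, and $P(O\supseteq S\mid X)$ depends only on $X_S$ for every pattern $S$.*

*Then almost surely, for all large $n$, every incomplete row satisfies*
$$|y_i^t-X_i^*|\le n^{-\kappa}A_i^{-\theta}\qquad\text{for all }t\ge B\log n,$$
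*and $\sup_{t\ge B\log n}\mathcal E(\mathbf Y^t)=O(n^{-\kappa})$. Both bounds are uniform over admissible starts and choices of maximizers, so they hold at every admissible fixed point. In setting (b), the iterates converge as $t\to\infty$ for every $n$.*

Setting (b) puts no restriction on the patterns. It includes MCAR, missingness driven by variables that are always observed, and monotone MAR.

## 3 Which patterns can be imputed?

With all donors, two non-nested patterns bias each other, and no accurate completion survives a sweep.

**Theorem 2 (Necessity of monotone patterns).** *Consider an MCAR mechanism satisfying (M) that is not monotone. Use all donors and the Mahalanobis, zonoid or Tukey depth. There are a normal law and $c>0$ such that almost surely, for all large $n$,*
$$\max\{\mathcal E(\mathbf Y^t),\mathcal E(\mathbf Y^{t+1})\}\ge c\qquad\text{for every start and every }t.$$
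*In particular, every fixed point has error at least $c$.*

Call the algorithm *consistent* if, from the column means, $\sup_{t\ge t_n}\mathcal E(\mathbf Y^t)\to0$ almost surely for some sequence $t_n$. Theorems 1 and 2 give a characterization.

**Corollary 1.** *Under an MCAR mechanism satisfying (M), zonoid imputation with all donors is consistent for every normal law if and only if missingness is monotone. With restricted donors it is always consistent for these laws.*

For fixed points of the Mahalanobis depth, the monotone case is classical. The imputed rows have zero residuals in the regression of each block on the preceding ones, so a fixed point reproduces the regressions of Anderson (1957).

## 4 How many values can be missing?

We return to the setting of MJH: $X$ is elliptical and its last coordinate is MCAR with probability $p\in(0,1)$. Suppose that $R$ has a density asymptotic to $cr^{-\nu-1}$ with $c>0$ and $1<\nu<\infty$, as for the Student-$t$ law with $\nu$ degrees of freedom. We also allow $X$ to be normal, and then write $\nu=\infty$.

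Let $\omega(x)$ be the absolute moment of order $x$ of one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $0\le\theta<1$ define
$$\phi(\theta)=\frac{(1-1/\nu)^{\nu\theta}}{1-\theta}\,\frac{\omega(\nu-\nu\theta)}{\omega(\nu)}\quad(\nu<\infty),\qquad\phi(\theta)=\frac{e^{-\theta}}{(1-\theta)^{d/2}}\quad(\nu=\infty).$$
The function $\phi$ is log-convex, equals 1 at 0, and tends to infinity at 1. Hence $p\phi(\theta)-1$ changes sign exactly once, at some $\theta^*\in(0,1)$.

**Theorem 3 (Exact one column rate).** *Start zonoid imputation from the column mean or from the ideal completion. The iterates converge to a fixed point $\mathbf Y^\infty$ and, given that row 1 is incomplete,*
$$\frac{\log|y_1^\infty-X_1^*|}{\log n}\xrightarrow{P}-\kappa^*,\qquad\kappa^*=\min\Big\{\frac12,\ \theta^*-\frac1\nu\Big\}.$$

Evaluating $\phi$ at $1/2$ and at $1/\nu$ locates two transitions.

**Corollary 2.** *For normal data, $\kappa^*=1/2$ if and only if $p\le\sqrt e\,2^{-d/2}$. For $\nu<\infty$, put*
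$$p_{\nu,d}=\frac{\omega(\nu)}{\omega(\nu-1)}=\frac{\Gamma(\frac{\nu+1}2)\,\Gamma(\frac{\nu+d-2}2)}{\Gamma(\frac\nu2)\,\Gamma(\frac{\nu+d-1}2)}.$$
*Then $|y_1^\infty-X_1^*|$ tends in probability to zero if $p<p_{\nu,d}$, and to infinity if $p>p_{\nu,d}$.*

The threshold is below one for every $d\ge3$. It equals $\nu/(\nu+1)$ for $d=4$ and tends to zero as $d$ grows. The density $\nu(1+r)^{-\nu-1}$ for $R$ is strictly decreasing and has a finite mean, so it gives a counterexample to Theorem 2 of MJH as applied to the zonoid depth in their Corollary 1. It also follows that the number of moments in our Theorem 1 cannot be made independent of $d$ or of $\pi_0$.

## 5 Conclusions

Zonoid imputation is consistent well beyond one column, subject to two limitations. Non-nested patterns create a bias, which restricted donors remove. Feedback from the fringe of the data slows convergence, and under heavy tails it can cause divergence.

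Several questions remain open. For the Tukey depth we prove only Proposition 1 and Theorem 2, and we do not establish consistency of its iterates. The constant $\kappa$ in Theorem 1 is small and has not been optimized, and setting (b) does not cover all non-monotone MAR mechanisms. Finally, Theorem 3 concerns Algorithm 1 itself, without the preliminary treatment of points on the convex hull that MJH use in their experiments.

## Supplementary materials

### S1 Auxiliary results

Write $P_n$ for the empirical measure. We use four known facts.

**(F1)** If $\mathcal C$ is a VC class and $Pf^2<\infty$, then $\sup_{G\in\mathcal C}|(P_n-P)f1_G|=O(\sqrt{\log\log n/n})$ almost surely (Alexander and Talagrand, 1989).

**(F2)** For a VC class, with probability tending to one, every $G\in\mathcal C$ satisfies
$$|P_n(G)-P(G)|\le C\sqrt{P(G)\log n/n}+C\log n/n$$
(Boucheron et al., 2005, Section 5.1). The right side is at most $P(G)/\log^2n+C'\log^3n/n$.

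**(F3)** A log-concave law gives mass at least $1/e$ to any closed halfspace containing its mean. An isotropic log-concave density on $\mathbb R^k$ is at most $C_k$ everywhere, and at least $c_k\in(0,1)$ on $\{|x|\le1/9\}$ (Lovász and Vempala, 2007, Section 5).

**(F4)** If independent variables $\xi_l$ have densities bounded by $K$ and $\sum a_l^2=1$, then $\sum a_l\xi_l$ has a density bounded by $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2).

The first part of the next lemma is the usual description of the boundary of a zonoid region.

**Lemma 1 (Zonoid weights).** *For each program (1), with optimal value $\gamma$, there is $H\in\mathcal H_S$ containing $X_i$ such that every solution gives weight $\gamma$ to the donors in the interior of $H$, and weight 0 to those outside $H$.*

*With restricted donors, almost surely, the weights are unique and do not depend on imputed values. With $\lambda_{ii}=1$ for complete rows, they form a stochastic matrix $\Lambda$ whose recurrent states are all absorbing. In particular $\Lambda^t$ converges.*

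**Proof.** Linear programming duality gives an affine function $\ell$ and multipliers $\xi_l,\zeta_l\ge0$ with $\sum\xi_l=1$ and $\ell(y_{l,S})=\xi_l-\zeta_l$. Every solution satisfies $\xi_l(\gamma-\lambda_{il})=\zeta_l\lambda_{il}=0$. Since $\gamma>0$, we have $\xi_l\zeta_l=0$, so $\ell$ is positive somewhere. Take $H=\{x:\ell(x_S)\ge0\}$. It contains $X_i$ by convexity.

Restricted donors have $y_{l,S}=X_{l,S}$, and these points are almost surely in general position. Those on $\partial H$ are then affinely independent, so the constraints determine their weights.

Patterns can only grow along the transitions of $\Lambda$, so a recurrent class has a single pattern $S$. If $S=[d]$, its states are absorbing by definition. Otherwise, choose $i$ in the class with $X_{i,S}$ extreme among the points of the class. The first constraint in (1) forces $\lambda_{ii}=1$. ∎

Part (ii) of the next lemma bounds the mass of shallow points inside a halfspace. It is a local relative of the wet-part estimates of Bárány and Larman (1988). What matters here is that its constants do not depend on the law.

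**Lemma 2 (Halfspace probabilities).** *Assume (E) or (L), and put $\beta=1/(2d)$. There are $C_0$, depending only on $d$, and $C_1$, depending on the law, such that for every pattern $S\ne[d]$, every $H\in\mathcal H_S$ and all $b,\epsilon>0$:*

*(i) $P(X^*\in H)\le3P(H)$;*

*(ii) $P(X^*\in H,\ O\ne[d],\ O\text{ nested with }S,\ A\le b)\le C_0P(H)^{1-\beta}b^\beta$;*

*(iii) $P(H^\epsilon)\le4P(H)+C_1\sqrt\epsilon$, where $H^\epsilon$ is the closed $\epsilon$-neighborhood of $H$.*

**Proof.** By (M), the law of $X$ given $O=T$ and $X_T$ is its law given $X_T$. This law is symmetric about $X^*$ under (E), and log-concave with mean $X^*$ under (L). By symmetry or (F3), $P(X\in H\mid O,X_O)\ge1/3$ on $\{X^*\in H\}$. This proves (i).

Two nested incomplete patterns lie in a common set $T$ of size $d-1$, and $A_T\le A_{T'}$ for $T'\subseteq T$. By the same conditional bound and a sum over patterns, (ii) therefore follows from
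$$P\big(X\in H,\ A_T(X)\le b\big)\le C\,P(H)^{1-\beta}b^\beta,\qquad|T|=d-1,\quad H\in\mathcal H_T.\tag{2}$$
In proving (2), constants depend only on $d$. We may assume $b<P(H)$, and then any exponent larger than $\beta$ suffices.

*Proof of (2) under (E).* Choose spherical coordinates in which $X_T$ corresponds to $V=(Z_1,\dots,Z_{d-1})$ and $H=\{Z_1\ge s\}$. With $\bar F(r)=P(Z_1\ge r)$ we have $A_T=\bar F(|V|)$. The case $-\infty\le s<0$ reduces to $s=0$ at the cost of a factor 2. So let $s\ge0$, and let $r>s$ be the least solution of $\bar F(r)=b$.

Condition on $R\ge r$, and put $h=1-s/R$ and $g=1-r/R$. On the event $\{Z_1\ge s,\ |V|\ge r\}$,
$$U_1\ge1-h,\qquad U_j^2\le2h\ \ (1<j<d),\qquad U_d^2\le2g.$$
This has probability at most $Ch^{(d-2)/2}g^{1/2}$. For $h\le1/2$, the reason is that $(U_2,\dots,U_d)$ has a bounded density on the cap $U_1\ge1/2$. For $h>1/2$, the last constraint suffices.

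On the other hand, $P(U_1\ge1-x)\ge cx^{(d-1)/2}$ for $x\in[0,1]$. Hence, with $\beta'=1/(d-1)$,
$$P(Z_1\ge s,\ |V|\ge r\mid R)\le C\,P(Z_1\ge s\mid R)^{1-\beta'}P(Z_1\ge r\mid R)^{\beta'}.$$
The left side vanishes for $R<r$. Hölder's inequality gives (2).

*Proof of (2) under (L).* Put $k=d-1$. The law $Q$ of $X_T$ given $X\in H$ is log-concave, and $A_T\ge P(H)A_Q$, where $A_Q$ is the Tukey depth with respect to $Q$. It suffices to show that $Q(A_Q\le x)\le Cx^{1/(2k+1)}$. By affine invariance we may take $Q$ isotropic, with density $f$.

For $0<u<1/2$ let $K=\{f\ge u^{k+1}\}$. Splitting at $|x|=1/u$ and using Chebyshev's inequality gives $Q(K^c)\le ku^2+Cu$. For $x\in K$ and $|w|\le1/9$, log-concavity and (F3) give
$$f((1-u)x+uw)\ge f(x)^{1-u}c_k^u\ge c_ku^{k+1}.$$
Every halfspace containing $(1-u)x$ contains half of the ball of radius $u/9$ about that point. Thus $A_Q\ge cu^{2k+1}$ on $(1-u)K$. Taking $w=0$ also gives
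$$Q((1-u)K)\ge(1-u)^k(c_k/C_k)^uQ(K)\ge1-Cu.$$
This proves (2).

*Proof of (iii).* Under (L), the projections on unit vectors have uniformly bounded densities by (F3), which suffices. Under (E), write $H=\{Z_1\ge s\}$, so that $H^\epsilon\subseteq\{Z_1\ge s-C\epsilon\}$. Choose $s_0>0$ with $\bar F(s_0)=1/4$. If $s\le s_0$, then $4P(H)\ge1$. If $s>s_0$ and $C\epsilon\le s_0/2$, the event $s-C\epsilon\le RU_1<s$ forces $R\ge s_0/2$. It has probability $O(\sqrt\epsilon)$, because the distribution function of $U_1$ is Hölder of order $1/2$. Larger $\epsilon$ are covered by increasing $C_1$. ∎

### S2 Proofs

**Proof of Proposition 1.** In the coordinates $Z$, each $\Pi_T$ is an orthogonal projection, and nested patterns give commuting projections. The orthogonal map $J=2\Pi_S-I$ thus satisfies $J\Pi_TZ=\Pi_TJZ\overset{D}{=}\Pi_TZ$ for every $T$ nested with $S$. So $J$ preserves $Q$, and hence the depth. On $\{z:z_S=x_S\}$ it acts as the point reflection about $\Pi_Sx$. The compact convex set of maximizers is therefore symmetric about that point. ∎

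**Proof of Theorem 1.** Set
$$\eta=\frac{\pi_0}{68},\qquad C_2=\frac{2(5C_0+2)}{\pi_0},\qquad\theta=\frac{\beta\eta}{C_2+\eta},\qquad\kappa_j=\frac12\Big(\frac\theta6\Big)^j,$$
and take $\kappa=\kappa_d$ and $B=d/\eta$. For $1\le j\le d-1$ put $a_j=n^{-\kappa_{j-1}/3}$. Then $a_j\ge n^{-1/6}$ and $a_j^{\theta/2}=n^{-\kappa_j}$. All statements below hold almost surely for large $n$, on an event that does not depend on the start or on the maximizers.

The moment assumption, which is automatic under (L), gives $\max_i|X_i|\le n^{\kappa}$. The iterates stay in the convex hull of the start. Hence $M=Cn^\kappa$ bounds the errors and the noise terms below. Since $2\theta<\beta$, Lemma 2(ii) with $H=\mathbb R^d$ and the law of large numbers give
$$\frac1n\sum_{i\text{ incomplete}}A_i^{-2\theta}=O(1).\tag{3}$$
By (F1), the events in Lemma 2(i) and (ii), and the events $\{X\in\operatorname{int}H,\ O=[d]\}$, have frequencies within $n^{-1/3}$ of their probabilities, uniformly in $H$ and $b$.

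*Step 1: a drift inequality.* Fix $a=a_j$ and let $\epsilon=(a/C_1)^2$. Call a completion *accurate for $S$* if at most $na$ donors of pattern $S$ have $|y_{l,S}-X^*_{l,S}|>\epsilon$. Assume this. Consider a row $i$ with pattern $S\ne[d]$ and $A_i\ge a$, and take $H$ and $\gamma$ from Lemma 1.

We have $P(H)\ge A_i\ge a$, so $P(H^\epsilon)\le5P(H)$ by Lemma 2(iii). With at most $na$ exceptions, a donor in $H$ has $X_l^*\in H^\epsilon$. By Lemma 2(i), $H$ contains at most $17nP(H)$ donors. Its interior contains at least $n\pi_0P(H)/2$ complete rows. Therefore
$$\frac1{17nP(H)}\le\gamma\le\frac2{n\pi_0P(H)},\tag{4}$$
and the complete rows carry weight at least $\pi_0/34=2\eta$.

Let $a\le b\le A_i$. By Lemma 2(ii), the number of incomplete donors in $H$ with $A_l\le b$ is at most
$$n\big[5C_0P(H)^{1-\beta}b^\beta+2a\big]\le n(5C_0+2)P(H)^{1-\beta}b^\beta.$$
By (4), their total weight is at most $C_2(b/A_i)^\beta$.

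Put $g_l=\max(A_l,a)^{-\theta}$. If $g_l>xg_i$ with $x\ge1$, then $b=A_ix^{-1/\theta}$ exceeds both $a$ and $A_l$. Integrating over $x$ gives
$$\sum_{l\text{ incomplete}}\lambda_{il}g_l\le g_i\Big(1-2\eta+C_2\int_1^\infty x^{-\beta/\theta}dx\Big)=(1-\eta)g_i.\tag{5}$$

*Step 2: the noise.* Let $f(X,O)$ be one of finitely many vector functions that vanish unless $O\supseteq S$, satisfy $|f|\le C(1+|X|)$, and have $E[f\mid X_S]=0$. Write $f_l=f(X_l,O_l)$. Rows with $f_l\ne0$ are donors with $y_{l,S}=X_{l,S}$, and at most $d$ of them lie on $\partial H$. By (F1) and (4),
$$\Big|\sum_l\lambda_{il}f_l\Big|\le\gamma\,(n^{2/3}+dM)\le\frac{4n^{-1/3}}{\pi_0a}\le\frac{4a}{\pi_0}.\tag{6}$$

*Step 3: contraction.* Let $I$ be a set of incomplete rows. Suppose that vectors $e_i^t$, $i\in I$, are bounded by $M$ and obey
$$e_i^{t+1}=\sum_{l\in I}\lambda^t_{il}e_l^t+\sum_l\lambda^t_{il}f_l,\tag{7}$$
with $f$ as in Step 2 for the pattern of row $i$. Suppose also that from time $t_0$ on, $\mathbf Y^t$ is accurate for all patterns occurring in $I$.

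Put $N_t=\max_{i\in I}|e_i^t|/g_i$. Use the bound $M$ for rows with $A_i<a$, and (5) and (6) for the others. This gives
$$N_{t+1}\le\max\{Ma^\theta,\ (1-\eta)N_t+4a/\pi_0\}.$$
Hence $N_{t_0+s}\le Ma^\theta+4a/(\pi_0\eta)+(1-\eta)^sM$. Since $\kappa<\kappa_j$, we have $M=o(a^{-\theta/2})$. With $t_n=\lceil\eta^{-1}\log n\rceil$, it follows that
$$|e_i^t|\le n^{-\kappa_j}A_i^{-\theta}\qquad(i\in I,\ t\ge t_0+t_n).\tag{8}$$

*Step 4: setting (b).* Every completion is accurate, because restricted donors observe $S$. Let $I$ contain all incomplete rows, let $e_i^t=y_i^t-X_i^*$, and for pattern $S$ take
$$f=1\{O\supseteq S\}(X^*-\Pi_SX).$$
The constraints in (1) give $X_i^*=\sum_l\lambda_{il}\Pi_SX_l$, which yields (7). By (M), $X^*=E[X\mid O,X_O]$. Therefore
$$E[f\mid X_S]=E\big[P(O\supseteq S\mid X)(X-\Pi_SX)\mid X_S\big]=0.$$
Now (8) applies with $j=1$ and $t_0=0$. Convergence of the iterates follows from Lemma 1.

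*Step 5: setting (a).* Let the patterns be $S_1\subset\dots\subset S_r=[d]$, so that $r\le d$. Put $\Delta_j=\Pi_{S_{j+1}}-\Pi_{S_j}$, an affine map that depends only on the coordinates in $S_{j+1}$. At stage $j<r$, take
$$I=\{i:O_i\subseteq S_j\},\qquad e_i^t=\Delta_jy_i^t,\qquad f=1\{O\supseteq S_{j+1}\}\Delta_jX.$$
Applying $\Delta_j$ to the update gives (7). The probability $P(O\supseteq S_{j+1}\mid X)=1-\sum_{m\le j}P(O=S_m\mid X)$ depends only on $X_{S_j}$. Hence $E[f\mid X_{S_j}]=0$.

We prove (8) at stage $j$, with $t_0=(j-1)t_n$, by induction. Only accuracy needs checking, and at stage 1 it is automatic. A row with pattern $S_m$, $m<j$, satisfies
$$\Pi_{S_j}y_i^t-X_i^*=\sum_{h=m}^{j-1}\Delta_hy_i^t.\tag{9}$$
The $S_j$-coordinates of the left side are $y^t_{i,S_j}-X^*_{i,S_j}$, and the other rows have no error in these coordinates. For $t\ge(j-1)t_n$, the earlier stages and (3) thus give
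$$\frac1n\sum_i|y^t_{i,S_j}-X^*_{i,S_j}|^2=O(n^{-2\kappa_{j-1}})=O(a_j^6).$$
By Markov's inequality, the fraction of these errors exceeding $(a_j/C_1)^2$ is $O(a_j^2)$, hence at most $a_j$. This is the required accuracy.

Finally, (9) with $j=r$ gives $|y_i^t-X_i^*|\le d\,n^{-\kappa_{d-1}}A_i^{-\theta}\le n^{-\kappa}A_i^{-\theta}$ for $t\ge B\log n$. In both settings the bound on $\mathcal E$ follows from (3). ∎

**Proof of Theorem 2.** Number the coordinates so that some pattern $S$ contains 1 but not 2, and another contains 2 but not 1. Let $X$ have jointly normal standard coordinates, independent except for a correlation $\rho=1/\sqrt2$ between the first two. Let $p_{11},p_{10},p_{01}>0$ be the probabilities of observing both of these, only the first, and only the second. Let $Q$ be the law of $X^*$. In this proof, numerical subscripts denote coordinates.

For each depth we find points $z=\Pi_Sz$ and $z'$ that differ only in coordinate 2 and have two properties:

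- $D(z'\mid Q)>D(z\mid Q)$;
- $D$ is jointly continuous at $(z,Q)$ and $(z',Q)$, when laws carry the quadratic Wasserstein distance.

These imply the theorem. There is then $\delta>0$ such that $D(x+z'-z\mid Q')>D(x\mid Q')$ whenever $x$ and $Q'$ are within $2\delta$ of $z$ and $Q$. The empirical law of the ideal completion converges to $Q$ almost surely. So for large $n$, $\mathcal E(\mathbf Y^t)\le\delta$ puts the empirical law of $\mathbf Y^t$ within $2\delta$ of $Q$. No row with $O_i=S$ and $|X_i^*-z|\le\delta$ can then be updated to within $\delta$ of $X_i^*$. Such rows have a positive limiting frequency, which bounds $\mathcal E(\mathbf Y^{t+1})$ from below.

For the first two depths we use the identity
$$E[(X_2^*-\rho X_1^*)\,\psi(X_1^*)]=p_{01}(1-\rho^2)\,E[X_2\,\psi(\rho X_2)],\tag{10}$$
which follows by conditioning on the pattern. Note also that $Q$ is invariant under sign changes of the coordinates beyond the second.

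*Mahalanobis depth.* Continuity is clear. By (10) with $\psi(x)=x$, the regression slope $\rho'$ of $X_2^*$ on $X_1^*$ exceeds $\rho$. Take $z=(1,\rho,0,\dots,0)$ and $z'=(1,\rho',0,\dots,0)$.

*Zonoid depth.* The region of level $\alpha$ has support function $\alpha^{-1}\int_{1-\alpha}^1F_u^{-1}$, where $F_u$ is the distribution function of the projection on the unit vector $u$. This is Lipschitz in the law, uniformly in $u$. At $Q$, which has full support, it is strictly decreasing in $\alpha$. A point thus lies in the interior of the regions of level below its depth, and outside those of level above it. Both properties are stable, which gives continuity.

Let $\alpha=P(X_1^*>1)$ and $z'=E[X^*\mid X_1^*>1]$. Then $z'$ is the only point of the region of level $\alpha$ with maximal first coordinate. By (10) with $\psi=1_{(1,\infty)}$, we have $z_2'>\rho z_1'$. Hence $z=(z_1',\rho z_1',0,\dots,0)$ lies outside that region.

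*Tukey depth.* Replace the first two coordinates by $(\xi,\zeta)=(x_1,\sqrt2x_2-x_1)$, which makes $X$ standard normal. Let $\bar\Phi$ be the normal tail function, and fix $x$ with $\bar\Phi(x)<\pi_0/4$. Let $z_y$ have $(\xi,\zeta)=(x,y)$ and other coordinates zero. The halfspace $\xi\ge x$ shows that $D(z_y\mid Q)<\pi_0/4$.

The Tukey depth is jointly upper semicontinuous. For lower semicontinuity, pass to a convergent subsequence of halfspaces and use the portmanteau theorem. It then suffices that every open halfspace with $z_y$ on its boundary have mass at least $D(z_y\mid Q)$. If the boundary misses the origin, it is $Q$-null, since $Q$ is a mixture of centered normal laws. Otherwise the open halfspace has mass at least $\pi_0/2$.

A halfspace through $z_y$ with unit inner normal $u$ has mass at least $\pi_0\bar\Phi(u^\top z_y)$. So only normals with $u^\top z_y\ge\bar\Phi^{-1}(1/4)>0$ matter. For these, deleting the coordinates of $u$ beyond the second cannot increase the variance in any mixture component, and so cannot increase the mass. Thus for some $s_0>0$ and all small $|y|$, we have $D(z_y\mid Q)=\min_{|s|\le s_0}\Psi(s,y)$, where $\Psi(s,y)=Q(\xi+s\zeta\ge x+sy)$. Explicitly,
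$$\Psi(s,y)=p_{11}\bar\Phi\Big(\frac{x+sy}{\sqrt{1+s^2}}\Big)+p_{10}\bar\Phi(x+sy)+p_{01}\bar\Phi\Big(\frac{\sqrt2\,(x+sy)}{|1+s|}\Big).$$
The function $\Psi(\cdot,0)$ increases on $[0,s_0]$ and has a positive derivative at 0, so all its minimizers are negative. By continuity, for small $y>0$ a minimizer $s_y$ of $\Psi(\cdot,y)$ is negative too. Then
$$D(z_y\mid Q)=\Psi(s_y,y)>\Psi(s_y,0)\ge D(z_0\mid Q).$$
Take $z=z_0$ and $z'=z_y$. ∎

**Proof of Theorem 3.** After a triangular affine change of coordinates, the data are spherical vectors $(V,W)$ with $V\in\mathbb R^{d-1}$ always observed. The ideal imputation of $W$ is 0. The starting values are either 0 or $\bar W+v_0^\top(\bar V-V_i)$, where $v_0$ is fixed and bars denote averages over complete rows.

Let $\mathcal F$ be generated by all $(V_l,O_l)$. By Lemma 1, the matrices $\Lambda$ and $\lim\Lambda^t=(w_{il})$ are $\mathcal F$-measurable. The imputed values converge to limits $e_i$ with
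$$e_i=\sum_{l\text{ complete}}\lambda_{il}W_l+\sum_{l\text{ incomplete}}\lambda_{il}e_l.\tag{11}$$
The error in the theorem is a constant multiple of $|e_1|$.

Let $\bar F$ be the tail function of a coordinate of $V$, and now write $A_l=\bar F(|V_l|)$ for every row. Given $\mathcal F$, the $W_l$ are independent and symmetric. For some $r_0$,
$$E[W^2\mid V]\le CA^{-2/\nu},\qquad\text{and the density of }W\text{ given }V\text{ is at most }CA^{1/\nu}\text{ if }|V|\ge r_0.\tag{12}$$
This is obvious for $\nu=\infty$. Otherwise $\bar F(r)\asymp(1+r)^{-\nu}$, and the joint density is of exact order $|z|^{-\nu-d}$ for $|z|\ge r_0$, with $\nu+d>3$. Then (12) follows by scaling when $|V|\ge r_0$, and by splitting the integral at $|W|=r_0$ when $|V|<r_0$.

*Step 1: the population drift.* For a unit vector $u$, $s\in[-\infty,\infty)$ and $0\le\theta<1$, put
$$m(s)=E[u^\top V\mid u^\top V\ge s],\qquad\psi_\theta(s)=\bar F(m(s))^\theta\,E[A^{-\theta}\mid u^\top V\ge s].$$
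We claim that $\psi_\theta(s)\to\phi(\theta)$ as $s\to\infty$.

For $\nu<\infty$, we have $P(|V|>r)\sim cr^{-\nu}$. Conditioning on the direction of $V$ gives, for $0\le x<\nu$,
$$E\big[|V|^x1\{u^\top V\ge s\}\big]\sim\frac{c\,\nu\,\omega(\nu-x)}{2(\nu-x)}\,s^{x-\nu}.$$
The case $x=0$ describes $\bar F$ and yields $m(s)\sim s\nu/(\nu-1)$. The case $x=\nu\theta$ then gives the claim.

For $\nu=\infty$, let $G=(|V|^2-s^2)/2$. Given $u^\top V\ge s\ge1$, it is the sum of $\chi^2_{d-2}/2$ and an independent variable with density proportional to $e^{-x}(1+2x/s^2)^{-1/2}$ on $x>0$. Its density thus converges to the Gamma$(d/2)$ density and is bounded by a fixed multiple of it. By Mills' ratio, $\bar F(s)/\bar F(|V|)$ tends to $e^G$ for fixed $G$ and is at most $C(1+2G)^{1/2}e^G$. Also $m(s)=s+1/s+O(s^{-3})$, so $\bar F(m(s))/\bar F(s)\to e^{-1}$. Dominated convergence gives the claim.

In both cases $EA^{-\theta}<\infty$, so $\psi_\theta$ is bounded.

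*Step 2: the sample drift.* Fix a small $\varepsilon>0$, and put $a=n^{\varepsilon-1}$ and $M=n^{1/\nu}\log n$. We work on an event in $\mathcal F$ of probability tending to one. On it, $\max_l|V_l|\le M$, and (F2) holds for Boolean combinations of a bounded number of halfspaces, centered balls and the missingness event.

Call an incomplete row *deep* if $A_i\ge a$. Estimates in this step are uniform over deep rows. Let $H_i=\{u_i^\top v\ge s_i\}$ and $\gamma_i$ be given by Lemma 1. Since $P(H_i)\ge A_i\ge a$, (F2) gives $n\gamma_iP(H_i)=1+O(\log^{-2}n)$. If $0\le f(V,O)\le K$ has level sets of the above kind, integrating (F2) over the levels gives
$$\sum_l\lambda_{il}f_l=\big(1+O(\log^{-2}n)\big)E[f\mid H_i]+O\Big(\frac{K\log^3n}{nP(H_i)}\Big).\tag{13}$$

Apply (13) to the positive and negative parts of the coordinates of $V$, truncated at $M$. We have $\sum_l\lambda_{il}V_l=V_i$, $E[|V|\mid H_i]=O(1+m(s_i))$, and $E[|V|1\{|V|>M\}]=O(M/n)$. Hence
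$$|V_i-m(s_i)u_i|=O\Big(\frac{1+m(s_i)}{\log^2n}\Big)+O\Big(\frac{P(H_i)^{-1/\nu}\log^4n}{(nP(H_i))^{1-1/\nu}}\Big).$$
The first term absorbs the second, because $nP(H_i)\ge n^\varepsilon$ and $P(H_i)^{-1/\nu}=O(1+m(s_i))$. It follows that
$$A_i=(1+o(1))\,\bar F(m(s_i)).\tag{14}$$
For $\nu<\infty$ this uses the continuity and regular variation of $\bar F$. For $\nu=\infty$ it uses $m(s_i)=O(\sqrt{\log n})$ and the bound $1+r$ on the normal hazard rate at $r\ge0$.

Put $g=g_\theta=\max(A,1/n)^{-\theta}$. For $\theta<\theta'<1$, Step 1 and (14) give
$$0\le E[A^{-\theta}-g\mid H_i]\le n^{\theta-\theta'}E[A^{-\theta'}\mid H_i]\le CA_i^{-\theta}(nA_i)^{\theta-\theta'}=o(g_i).$$
The last term of (13) with $K=Cn^\theta$ is $o(g_i)$ as well. So if $f$ is as in (13), with $f\le Cg$ and $E[f\mid V]=pg$, then
$$\sum_l\lambda_{il}f_l=(p\psi_\theta(s_i)+o(1))\,g_i.\tag{15}$$
By (14), $g_i$ is bounded when $s_i$ is bounded above. For every $\eta>0$ there is therefore a constant $K_\eta$ with
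$$\Big|\sum_l\lambda_{il}f_l-p\phi(\theta)g_i\Big|\le\eta g_i+K_\eta.\tag{16}$$

*Step 3: upper bound.* Let $0<\theta<\min(\theta^*,1/2+1/\nu)$, so that $p\phi(\theta)<1$. By (13), the incomplete rows carry weight $p+o(1)$. Combine this with (16) for $f=g1\{O\ne[d]\}$. For some $\rho<1$ and a large constant $K$, all deep rows satisfy
$$\sum_{l\text{ incomplete}}\lambda_{il}(g_l+K)\le\rho\,(g_i+K).$$

Put $\theta_1=(2\theta-1)_+$, so that $\theta_1<1$ and $\theta_1\le2/\nu$. By (12) and $|V_l|\le M$, we have $E[W_l^2\mid\mathcal F]\le CM^2n^{-\theta_1}g_{\theta_1,l}$. Use $\gamma_i\le C/(nA_i)$, and (15) for $f=pg_{\theta_1}$. For a deep row, the first sum in (11) then has conditional variance at most
$$CM^2(nA_i)^{-1-\theta_1}\le CM^2(nA_i)^{-2\theta}=C(Mn^{-\theta}g_i)^2.$$

Let $\sigma_i=E[e_i^2\mid\mathcal F]^{1/2}$, and let $N$ be the maximum of $\sigma_i/(g_i+K)$ over incomplete rows. Each $e_i$ is an $\mathcal F$-measurable convex combination of the entries of the starting column, so $\sigma_i\le CM$. Use this for rows that are not deep, and Minkowski's inequality in (11) for deep ones. This gives
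$$N\le\max\{CMa^\theta,\ \rho N+CMn^{-\theta}\}.$$
Thus $N=O(Ma^\theta)$ and $e_1=O_P(n^{1/\nu-\theta(1-\varepsilon)}\log n)$. As $\theta$ and $\varepsilon$ were arbitrary, $|e_1|\le n^{-\kappa^*+o_P(1)}$.

*Step 4: lower bound.* For either start, $e_1$ is an $\mathcal F$-measurable term plus a linear combination of the observed $W_l$ with coefficients at least $w_{1l}$. By (12) and (F4),
$$P(|e_1|\le x\mid\mathcal F)\le\frac{Cx}{\sqrt{\mathcal V}},\qquad\mathcal V=\sum_{l\text{ complete},\ |V_l|\ge r_0}w_{1l}^2A_l^{-2/\nu}.\tag{17}$$
We bound $\mathcal V$ from below in two ways.

Take $\theta\in(\theta^*,1)$, and let $J$ be the set of complete rows with $A_l<a$. Define $f_l=g_l$ on deep rows, $f_l=pg_l/(1-p)$ on $J$, and $f_l=0$ elsewhere. Then $E[f\mid V]=pg$. Since $p\phi(\theta)>1$, (16) gives a constant $K$ such that $(\Lambda f)_i\ge g_i$ for all deep rows with $g_i\ge K$.

The function $h=(f-K)_+$ satisfies $\Lambda h\ge h$. For the rows just mentioned, this follows from $\Lambda h\ge\Lambda f-K$. Every other row is complete or has $h=0$. Hence $\Lambda^th\ge\Lambda h$ for all $t\ge1$. Deep rows have $\lambda_{ii}\le\gamma_i<1$, so they are transient by Lemma 1. Letting $t\to\infty$ and using $h\le Cn^\theta$ gives
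$$Cn^\theta\sum_{l\in J}w_{1l}\ge(\Lambda h)_1.\tag{18}$$

Restrict to the event $|V_1|\le r_1$, whose probability is close to one for large $r_1$. Fix $r>\max(r_0,r_1)$ with $\bar F(r)^{-\theta}\ge K+1$. Every halfspace containing $V_1$ meets the annulus $r\le|v|\le r+1$ in a set whose probability is bounded below. By (F2), the interior of $H_1$ contains at least $cn$ complete rows and $cn$ incomplete rows of this annulus. Each has weight $\gamma_1\ge1/n$.

The complete ones have $w_{1l}\ge\lambda_{1l}$, which gives the first bound, $\mathcal V\ge c/n$.

The incomplete ones have $h_l\ge1$, so (18) gives $\sum_{l\in J}w_{1l}\ge cn^{-\theta}$. Since $EA^{-\theta'}<\infty$ for all $\theta'<1$, Markov's inequality gives $|J|\le n^{2\varepsilon}$ with probability tending to one. The Cauchy–Schwarz inequality now yields the second bound,
$$\sqrt{\mathcal V}\ge a^{-1/\nu}|J|^{-1/2}\sum_{l\in J}w_{1l}\ge c\,n^{(1-\varepsilon)/\nu-\varepsilon-\theta}.$$

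Let $\theta\downarrow\theta^*$ and $\varepsilon\downarrow0$. The two bounds and (17) give $|e_1|\ge n^{-\kappa^*-o_P(1)}$. ∎
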